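# Invariance without averaging: canonicalization and frames in high-dimensional kernel models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Misiakiewicz and Montanari proved that averaging a kernel over a group of degeneracy $\alpha\le1$ divides the required sample size by $d^\alpha$. In practice, group averaging is often replaced by cheaper constructions that are also exactly invariant. Canonicalization keeps one point of each orbit, and frame averaging keeps $K$ points. We determine how much of the gain survives.

We consider inner-product kernels, uniform covariates on the sphere, polynomial sample sizes, and groups of metric entropy at most $d^{1-\delta}$. The target is a random invariant polynomial whose gradient is spread over many more dimensions than the entropy of the frame. For translations, this covers isotropic targets of degree at least two.

Under these conditions, every canonicalization has the same limiting learning curve as the model that ignores the symmetry, including the constants at the transitions $n\asymp d^k$. A frame of size $K$ saves at most a factor of order $K$ in sample size. For discrete translations and isotropic targets, every uniform frame attains this factor up to $\log^2d$. For Gaussian isotropic targets, the bound persists when the frame is learned, unless its description has as many bits, in order, as the target has coefficients.

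## 1 Introduction

Suppose that the label of a periodic signal $x\in\mathbb R^d$ does not change when the signal is shifted. There are two simple ways to make a predictor respect this. One is to average it over all $d$ shifts, as a convolutional network with global pooling does. The other is to shift each signal to a standard position, say with its largest entry first, and evaluate the predictor once. Both models are exactly invariant, and the second is $d$ times cheaper.

For kernel methods, the first construction saves a factor $d$ in sample size [MMM21]. One might expect the same from the second, since it shrinks the input space to a fraction $1/d$ of its volume. We show that it saves nothing on generic targets, however the standard position is chosen. In this regime the gain comes from averaging, and invariance alone does not produce it.

We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le n$. The covariates are i.i.d. uniform on $\mathbb S^{d-1}(\sqrt d)$, and the noise is independent, centered, and of fixed variance $\sigma_\varepsilon^2$. The target $f$ is invariant under a closed subgroup $G\subseteq O(d)$ with Haar measure $\pi$.

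*Frames.* A frame of size $K$ assigns measurably to each $x$ a probability measure $F_x$ on $G$ with at most $K$ atoms. When $K=1$ we call it a *canonicalization*, and write $c(x)$ for the selected point of the orbit. Frames are usually required to be equivariant, which makes the model invariant. Our results hold with or without this requirement.

*Frame-averaged kernel machines.* Let $h(t)=\sum_ja_jt^j$. The kernel $h(\langle x,x'\rangle/d)$ has the feature map $\psi(x)=\bigoplus_j\sqrt{a_j}\,(x/\sqrt d)^{\otimes j}$. Define
$$\psi_F(x)=\int\psi(gx)\,F_x(\mathrm dg),\qquad H_F(x,x')=\langle\psi_F(x),\psi_F(x')\rangle .$$
Kernel ridge regression (KRR) returns $\hat f=\langle\hat\theta,\psi_F\rangle$, where
$$\hat\theta=\arg\min_\theta\ \sum_{i\le n}\big(y_i-\langle\theta,\psi_F(x_i)\rangle\big)^2+\frac\lambda K\|\theta\|^2 .$$
The choice $F_x=\delta_{\rm id}$ gives standard KRR. For finite $G$, the choice $F_x=\pi$ gives the invariant KRR of [MMM21].

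*Targets.* A canonicalization designed for one particular target can encode its values in the choice of orbit point (Proposition 2). We therefore take $f$ random, and average the test error over $f$ and the data:
$$R(F,\lambda)=\mathbb E\|f-\hat f\|_{L^2}^2 .$$
Let $V_{d,j}$ be the space of homogeneous harmonic polynomials of degree $j$. Let $V_{d,j}(G)$ be its invariant subspace, of dimension $D_j$. We write $f=\sum_jf_j$ with $f_j\in V_{d,j}(G)$, and set $E_j=\mathbb E\|f_j\|_{L^2}^2$ and $E_{>k}=\sum_{j>k}E_j$.

**Definition 1 (Entropy and spread).** Let $\epsilon_d=\exp(-\log^2d)$, and equip $G$ with the operator norm.

- The entropy $s(G)$ is the logarithm of the size of a smallest $\epsilon_d$-net of $G$.
- The entropy $s(F)$ is the logarithm of the size of a smallest list of probability measures on $G$ that approximates every $F_x$ within $\epsilon_d$ in Wasserstein-1 distance.
- With $f'$ an independent copy of $f$, the spread of the target at level $k$ is
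$$d_k=\min\Big\{d,\ \min_{j\ge k}\big(\mathbb E\langle\nabla f_j(x),\nabla f_j'(x)\rangle^2\big)^{-1}\Big\}.$$

A canonicalization has $s(F)\le s(G)\le\log|G|$. Assuming mainly that $s(G)\le d^{1-\delta}$ and $s(F)+\log^2d\ll d_k$, we prove the following.

**No gain from canonicalization.** The test error has an explicit limit that does not depend on the canonicalization and equals that of standard KRR (Theorem 1).

**The gain of a frame is its size.** Components of degree at least $k$ are not learned when $nK\ll d^k$. For discrete translations, this threshold is attained by every uniform frame, up to $\log^2d$ (Theorem 2). For small frames, the same lower bound holds for the number of random features (Theorem 3).

**Learning the frame does not help unless the learner is large.** For Gaussian isotropic targets of degree $k$, the lower bound holds simultaneously over any family of $e^{o(D_k)}$ frames (Theorem 4). It can fail for $e^{O(D_k)}$ frames.

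| Method | Evaluations per input | Sample size threshold |
|---|---|---|
| Standard KRR | $1$ | $d^\ell$ |
| Any canonicalization | $1$ | $d^\ell$, with the same learning curve |
| Any uniform frame of size $K$ | $K$ | $d^\ell/K$ |
| Full averaging | $d$ | $d^{\ell-1}$ |

*Table 1. Learning an isotropic shift-invariant polynomial of degree $\ell\ge2$. The last two rows are up to a factor $\log^2d$.*

Our results concern kernel and random features models on the sphere. They do not cover predictors whose hidden layers are trained.

### 1.1 Related literature

**Statistical gain from invariance.** The factor $d^\alpha$ for full averaging is due to [MMM21]. Other guarantees for averaged kernels appear in [BVB21, Ele21, TJ23]. Partial data augmentation is studied in [TWJ26]. We study group elements that are selected by looking at the input, which changes the distribution of the data.

**Frames and canonicalization.** Frame averaging was introduced in [PAB+22], learned canonicalization in [KMZ+23], and weighted frames in [DLS24]. The closest works to ours are [TJ25] and [SFHD26], which study the generalization of canonicalized models. In [TJ25], the comparison with group averaging depends on the sample size and on an alignment property of the canonicalization. In our regime the choice of canonicalization does not affect the limit at all.

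**Kernel methods in high dimension.** The polynomial approximation barrier was established in [GMMM21]. The learning curve of standard KRR at $n\asymp d^k$ was computed in [Mis22, XHM+22]. The general theories of [MMM22, MS24] require knowledge of the kernel's eigenfunctions and concentration properties for them. Neither is available on an arbitrary fundamental domain, and Proposition 1 replaces them.

**Techniques.** We adapt two known ideas. One is the iterated use of conditionally independent copies, from information inequalities and extremal combinatorics [ZY98, Sze14]. The other is conditioning on a noisy copy of the input, as in stochastic localization [Eld20, EM22].

## 2 Examples

Call the target *isotropic* if, for each $j$, the second moment operator of $f_j$ is a multiple of the identity on $V_{d,j}(G)$. Gaussian invariant polynomials are isotropic. So is a group-convolutional teacher with polynomial activation and one uniformly random filter.

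**Lemma 1.** If $f$ is isotropic and $E_j=O(1)$, then
$$\mathbb E\langle\nabla f_j(x),\nabla f_j'(x)\rangle^2\le\frac{C}{D_j}\int(1+|\operatorname{tr}g|)^{j-1}\,\pi(\mathrm dg).$$

In the following examples the target is isotropic and $k\ge2$.

**Example 1 (Signals and images).** Let $G$ be a group of coordinate permutations such that
$$\sum_{g\in G}(1+|\operatorname{tr}g|)\le Cd. \tag{1}$$
This includes cyclic shifts in one or two dimensions, with or without reflections and quarter turns. Here $D_j\ge\binom dj/|G|$, so $d_k\asymp d$, while $s(G)=O(\log d)$. A frame that is uniform on $K$ elements has $s(F)\le\log\binom{|G|}K$, which is $o(d)$ whenever $K=o(d)$.

**Example 2 (Band-limited signals).** The continuous shift group of [MMM21] has $D_j\asymp d^{j-1}$ and $s(G)=O(\log^2d)$. Its character is the Dirichlet kernel, so $d_k\gtrsim d/\log d$.

**Example 3 (Rotations of point clouds).** Let $SO(3)$ act on $d/3$ points of $\mathbb R^3$. Products of inner products and determinants of distinct points give $D_j\asymp d^j$. Hence $d_k\asymp d$, while $s(G)=O(\log^2d)$. Alignment with the principal axes is covered.

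**Example 4 (Sets).** Let $S_m$ permute $m$ points of $\mathbb R^p$, with $d=mp$. Polynomials of the sum of the points give $D_j\gtrsim p^j$, and the integral in Lemma 1 is $O(p^{j-1})$. Hence $d_k\gtrsim p$. Every sorting rule is covered when $m\log m=o(p)$.

## 3 Canonicalized kernel machines

**Assumption 1 (Conditions at level $k\ge1$).**

(a) The coefficients $a_j$ are positive, summable, and independent of $d$.

(b) $s(G)\le d^{1-\delta}$ for a fixed $\delta\in(0,1)$.

(c) The target is a random $G$-invariant polynomial of bounded degree, independent of the covariates and the noise, with $\mathbb E\|f\|_{L^2}^2=O(1)$.

(d) The frame is deterministic, and $s(F)+\log^2d=o(d_k)$.

No continuity or other regularity is required of the frame.

**Theorem 1 (Test error of canonicalized KRR).** Let $F$ be any canonicalization, and let Assumption 1 hold at level $k$. Suppose that
$$n/d^{k-1}\to\infty,\qquad k!\,n/d^k\to\gamma\in[0,\infty),\qquad d^{-C}\le\lambda_d\to\lambda\in[0,\infty).$$
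Let $\kappa$ be the positive solution of
$$\kappa=\lambda+\sum_{j>k}a_j+\frac{a_k\kappa}{\kappa+\gamma a_k}. \tag{2}$$
Then
$$R(F,\lambda_d)=\frac{\kappa^2E_k+(\kappa+\gamma a_k)^2(E_{>k}+\sigma_\varepsilon^2)}{(\kappa+\gamma a_k)^2-\gamma a_k^2}-\sigma_\varepsilon^2+o(1). \tag{3}$$
In particular, $R(F,\lambda_d)=R(\delta_{\rm id},\lambda_d)+o(1)$.

For $\gamma=0$, formula (3) gives the plateau $E_{>k-1}$. For $\gamma>0$, it describes the transition to the next plateau. Every polynomially bounded sequence $n\to\infty$ has a subsequence in one of these regimes.

The main step of the proof applies to frames of any size. Write $f_j(x)=\langle T_j,x^{\otimes j}\rangle$, where $T_j$ is symmetric, traceless and $G$-invariant. We regard $T_j$ as an element of the degree-$j$ part of the feature space.

**Proposition 1.** Let Assumption 1(b)–(d) hold at level $k$, and let the $a_j$ be fixed, nonnegative and summable. For each fixed $j\ge k$ there is a function $u_j$ on the sphere, depending on $f$, such that
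$$\mathbb E\|u_j-f_j\|_{L^2}^2=o(1),\qquad \mathbb E\big\|\mathbb E_x[u_j(x)\psi_F(x)]-j!\sqrt{a_j}\,d^{-j/2}T_j\big\|^2=o(d^{-j}).$$

Thus, after a negligible correction, the target correlates with the features as it would without the frame.

**Remark 3.1.** The difficulty lies in the precision $o(d^{-j})$. The law of $c(x)$ is close to uniform in transport distance, but only to relative accuracy $\sqrt{s(G)/d}$. Moreover, low-degree polynomials can be nearly linearly dependent on a fundamental domain. We therefore construct $u_j$ so that the low-degree terms cancel exactly.

## 4 Frame-averaged kernel and random features models

**Theorem 2 (Sample size).** Let $F$ be a frame of size $K$.

(a) If Assumption 1 holds at level $k$ and $nK=o(d^k)$, then $\inf_{\lambda\ge0}R(F,\lambda)\ge E_{>k-1}-o(1)$.

(b) Let Assumption 1(a),(c) hold. Let $G$ be finite and satisfy (1), and let each $F_x$ be uniform on $K$ distinct elements. If $n\le d^C$, $\ell\ge1$ and $\log^2d\ll\lambda\ll nK/d^\ell$, then $R(F,\lambda)\le E_{>\ell}+o(1)$.

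**Corollary 1.** Consider Example 1 under Assumption 1(a),(c). Let $F$ be any deterministic frame that is uniform on $K$ elements, with $1\le K\le|G|$. If $\ell\ge1$ and $d^\ell\log^2d\ll nK\ll d^{\ell+1}$, then
$$\inf_{\lambda\ge0}R(F,\lambda)=E_{>\ell}+o(1).$$

For $K=|G|\asymp d^\alpha$, these are the thresholds of [MMM21]. For general $K$, the thresholds depend only on $nK$, the number of points at which the underlying model is evaluated.

We next consider the number of hidden units. Draw $w_1,\dots,w_N$ independently from $\mathsf N(0,I_d/d)$, and set $\varphi_i(x)=\int\sigma(\langle w_i,gx\rangle)F_x(\mathrm dg)$.

**Theorem 3 (Number of features).** Let $\sigma$ be Lipschitz with infinitely many nonzero even Hermite coefficients, as is the ReLU. Let Assumption 1(b)–(d) hold at level $k$, and suppose that $K^2(1+s(G))\le d^{1-\delta}$. If $NK=o(d^k)$, then
$$\mathbb E\inf_{b\in\mathbb R^N}\Big\|f-\sum_{i\le N}b_i\varphi_i\Big\|_{L^2}^2\ge E_{>k-1}-o(1).$$

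## 5 Learned frames and larger groups

In applications, the frame is often produced by a small trained network. A network with $P$ parameters of $b$ bits each ranges over at most $2^{Pb}$ frames. The next result allows any rule for choosing among them, including one that knows $f$.

**Theorem 4 (Learned frames).** Let $f$ be Gaussian on $V_{d,k}(G)$ with mean zero and covariance $I/D_k$. Let $\mathcal F$ be a deterministic family of frames of size $K$ for which Assumption 1 holds uniformly at level $k$. If $1+\log|\mathcal F|=o(D_k)$ and $nK=o(d^k)$, then
$$\inf_{F\in\mathcal F}\ \inf_{\lambda\ge0}\ \|f-\hat f\|_{L^2}^2\ge1-o_{\mathbb P}(1).$$

The restrictions on the size of the family and of the group cannot be removed.

**Proposition 2.** Let Assumption 1(a) hold, with $d\ll n\le d^C$ and $1\ll\lambda\ll n/d$. There is a constant $c>0$ such that the following hold.

(a) Take cyclic shifts and the target of Theorem 4, with $k\ge2$. There is a family of $e^{O(D_k)}$ canonicalizations with the following property. With probability tending to one over $f$, one of them has expected test error at most $1-c$.

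(b) Take $G=\{\pm1\}^d$ and $f=\sum_i\beta_ix_i^2$, with $\beta$ isotropic on $\{\sum_i\beta_i=0\}$ and $\mathbb E\|\beta\|^2=1$. Then $d_2\asymp d$ and $s(G)=d\log2$. The canonicalization $c(x)=(|x_i|)_i$ satisfies $R\le(1-c)E_2$ for large $d$.

## Appendix A. Preliminaries

Constants $c,C$ do not depend on $d$. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/d$. By hypercontractivity and Minkowski's inequality, the function $x\mapsto\mathbb E_ff_j(x)^2$ is bounded in $L^2$.

For $a_j>0$, put
$$\theta_j=d^{j/2}T_j/\sqrt{a_j},\qquad\mu_j=j!\,a_j/d^j .$$
Since $f_j$ is invariant, every frame satisfies
$$\langle\theta_j,\psi_F(x)\rangle=f_j(x),\qquad\mathbb E\|\theta_j\|^2=O(d^j). \tag{4}$$
In this notation, Proposition 1 says that $\mathbb E_x[u_j\psi_F]=\mu_j\theta_j+o(d^{-j/2})$ in mean square.

**Lemma 2.** Under Assumption 1(a),(b), let $nK\le d^C$. The event
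$$\mathcal E=\Big\{\sup_{g\in G}|\langle x_i,gx_l\rangle|\le d^{1-\delta/3}\ \text{ for all }i\ne l\Big\}$$
has overwhelming probability. On $\mathcal E$, for large $d$, the kernel matrix of every frame of size $K$ satisfies $H\succeq(c/K)I$. Consequently $\|\hat\theta\|^2\le CK\|y\|^2$ for all $\lambda\ge0$.

*Proof.* By a union bound over a net of $G$, a given pair violates the inequality with probability at most $2\exp(s(G)-cd^{1-2\delta/3})$.

For even $m$, the matrix $H/a_m$ dominates the matrix with entries
$$\iint(\langle gx_i,g'x_l\rangle/d)^m\,F_{x_i}(\mathrm dg)F_{x_l}(\mathrm dg').$$
Its diagonal entries are at least the sum of the squared weights, hence at least $1/K$. On $\mathcal E$ the other entries are at most $d^{-\delta m/3}$. Taking $m$ large proves the bound on $H$. Finally, $\|\hat\theta\|^2\le y^\top H^{-1}y$. ∎

**Proof of Lemma 1.** By homogeneity we may replace $x$ by a standard Gaussian vector. The product formula for Wiener chaoses bounds the left side by $C\sum_{a=1}^j\mathbb E\|T_j\otimes_aT_j'\|^2$, where $\otimes_a$ contracts $a$ indices.

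The $a$-th term equals $\operatorname{tr}\rho_a^2$, where $\rho_a$ is the partial trace of $\mathbb E[T_jT_j^\top]$ over $j-a$ factors. Isotropy gives $\mathbb E[T_jT_j^\top]\preceq(C/D_j)\int g^{\otimes j}\pi(\mathrm dg)$. Hence
$$\|\rho_a\|_{\rm op}\le\frac C{D_j}\int|\operatorname{tr}g|^{j-a}\pi(\mathrm dg).$$
Since $\operatorname{tr}\rho_a\le C$, the claim follows. ∎

## Appendix B. Proof of Proposition 1

Since $d_j\ge d_k$ for $j\ge k$, it suffices to treat $j=k$. We regard quantities that depend on $f$ as taking values in the Hilbert space $\mathcal H=L^2(\text{law of }f)$. In this appendix, norms and inner products include this average, and $\|Z\|_2^2=\mathbb E\|Z\|^2$. We first work with $\xi\sim\mathsf N(0,I_d)$.

### B.1 Reduction to multilinear forms

Fix a large integer $M$, and split $\mathbb R^d$ into $M$ orthogonal blocks of nearly equal dimension. For a set $S$ of $k$ blocks, let $f_S$ be the part of $f_k$ that is odd in each block of $S$. Since $f_k$ is homogeneous of degree $k$, the function $f_S$ is linear in each of these blocks and does not depend on the others. Let $T_S$ be its symmetric tensor, which is traceless.

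The sum $\bar f=\sum_Sf_S$ is the orthogonal projection of $f_k$ onto a subspace of $V_{d,k}$ of relative dimension $1-O(1/M)-o(1)$. Rotate the blocks by a Haar matrix. Since $V_{d,k}$ is irreducible, the averaged projection is this fraction times the identity. We may therefore fix deterministic blocks such that
$$\|\bar f(\xi)-f_k(\xi)\|_2^2\le C/M+o(1). \tag{5}$$

**Lemma 3.** Let $e=(e_b)_{b\in S}$ have independent blocks $e_b\sim\mathsf N(0,v_bI)$, with fixed $v_b>0$. Fix $b\in S$. Let $\mathcal G$ be a $\sigma$-field that contains the other blocks $e_{-b}$, with mutual information $I(e_b;\mathcal G)\le s$. Then
$$\|\mathbb E[f_S(e)\mid\mathcal G]\|_2^2\le C\sqrt{s/d_k}.$$

*Proof.* Write $f_S(e)=Le_b$, where the linear map $L$ into $\mathcal H$ depends only on $e_{-b}$. Let $m=\mathbb E[e_b\mid\mathcal G]$. A law with mean $m$ has relative entropy at least $\|m\|^2/(2v_b)$ with respect to $\mathsf N(0,v_bI)$, so $\mathbb E\|m\|^2\le2v_bs$. As $e_b$ is independent of $L$,
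$$\mathbb E\|Lm\|^2=\mathbb E\langle m,L^*Le_b\rangle\le(2v_bs)^{1/2}\big(v_b\,\mathbb E\|L^*L\|_F^2\big)^{1/2}.$$

Now $\|L^*L\|_F^2$ is the fourth power of the Schatten-4 norm of $L$. After rescaling the blocks, $L$ is a restriction of the Jacobian $Df_S(\xi)$. Moreover, $f_S$ is a signed average of $f_k$ over sign changes of the blocks, and these preserve the law of $\xi$. By convexity,
$$\mathbb E\|L^*L\|_F^2\le C\,\mathbb E\|Df_k(\xi)^*Df_k(\xi)\|_F^2=C\,\mathbb E\langle\nabla f_k(\xi),\nabla f_k'(\xi)\rangle^2\le C/d_k .\qquad∎$$

### B.2 A correction with exactly vanishing conditional means

**Lemma 4.** Let $e$ be as in Lemma 3, and let $W$ be a random vector with $I(e;W)\le s$. There is $u_S=u_S(e,W)$ such that
$$\mathbb E[u_S\mid e_{-b},W]=0\ \ \text{for all }b\in S,\qquad\|u_S-f_S(e)\|_2^2\le C\sqrt{s/d_k}.$$

*Proof.* Number the blocks of $S$ from $1$ to $k$, and put $e^0=e$. For $b=1,\dots,k$ in turn, draw $e_b^1$ as a conditionally independent copy of $e_b^0$. The conditioning is on all other variables constructed so far, including $W$. For $\nu\in\{0,1\}^k$, write $e^\nu=(e_b^{\nu_b})_b$. The construction has three properties.

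1. *The joint law is invariant under each swap $e_b^0\leftrightarrow e_b^1$.* This is clear when $e_b^1$ is drawn. A later step preserves it, because the conditional law used in that step is invariant under the swap.
2. *Each $(e^\nu,W)$ has the law of $(e,W)$.* This follows from the first property.
3. *The joint law has relative entropy at most $2^ks$ with respect to the product of its marginals*, where $W$ and the $2k$ blocks are the factors. Initially the relative entropy is $I(e;W)$. By the chain rule, step $b$ adds the information between $e_b^0$ and the other existing variables. This is at most the current relative entropy, so each step at most doubles it.

Define
$$u_S=\mathbb E[f_S(e^0-e^1)\mid e^0,W]=\sum_\nu(-1)^{|\nu|}\,\mathbb E[f_S(e^\nu)\mid e^0,W].$$
Swap $b$ changes the sign of $f_S(e^0-e^1)$ and fixes $(e^0_{-b},W)$. This proves the first claim.

The term $\nu=0$ equals $f_S(e)$. For $\nu\ne0$, choose $b$ with $\nu_b=1$, and let $\mathcal G$ be generated by all variables except $e_b^1$. The third property gives $I(e_b^1;\mathcal G)\le2^ks$. Lemma 3 applied to $e^\nu$, followed by Jensen's inequality, bounds this term. ∎

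### B.3 Correlation with piecewise polynomials

**Lemma 5.** Fix $J\ge k$. Let $\omega$ be a function of $\xi$ taking at most $e^s$ values, with $1\le s=o(d_k)$. There is an $\mathcal H$-valued random variable $u$ with $\|u-f_k(\xi)\|_2=o(1)$ and the following property. Uniformly over all
$$p_\omega(\xi)=\sum_{j\le J}d^{-j/2}\,\Theta_j(\omega)[\xi^{\otimes j}]$$
with symmetric $\mathcal H$-valued tensors satisfying $\|\Theta_j(\omega)\|\le1$, we have
$$\mathbb E\langle u,p_\omega(\xi)\rangle=k!\,d^{-k/2}\,\mathbb E\langle T_k,\Theta_k(\omega)\rangle+o(d^{-k/2}).$$

*Proof.* Fix $M$ and a large $\tau$. Constants may depend on both until the last step. Let $\zeta\sim\mathsf N(0,\tau^2I_d)$ be independent of $\xi$, and set
$$\beta=\frac{\tau^2}{1+\tau^2},\qquad z=\xi+\zeta,\qquad e=\beta\xi-(1-\beta)\zeta .$$
Then $e\sim\mathsf N(0,\beta I_d)$ is independent of $z$, and $\xi=e+(1-\beta)z$.

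Fix $S$, with blocks numbered $1,\dots,k$, and take $W=(\omega,z_S,\xi_{S^c})$. Then $I(e_S;W)\le s$, so Lemma 4 provides $u_S$ with $\|u_S-f_S(e)\|_2=o(1)$.

*Step 1: exact cancellation.* For $B\subseteq S$, let $\zeta_B$ be the projection of $\zeta$ onto the blocks in $B$. Define
$$\tilde p(\xi,\zeta)=\sum_{B\subseteq S}(-1)^{|B|}p_\omega(\xi+\zeta_B).$$
If $b\in B$, then $p_\omega(\xi+\zeta_B)$ is a function of $W$ and of the blocks of $e_S$ other than $b$. It is therefore orthogonal to $u_S$, and
$$\mathbb E\langle u_S,p_\omega(\xi)\rangle=\mathbb E\langle u_S,\tilde p(\xi,\zeta)\rangle. \tag{6}$$

*Step 2: the size of $\tilde p$.* Inclusion–exclusion keeps only the terms that contain every $\zeta_b$, $b\in S$. Thus $\tilde p$ is a bounded linear combination of terms
$$d^{-j/2}\,\Theta_j(\omega)[\zeta_1,\dots,\zeta_k,r_1,\dots,r_{j-k}],\qquad j\ge k,\quad r_i\in\{\xi,\zeta_1,\dots,\zeta_k\}.$$
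The vector $\zeta$ is independent of $\omega$, so the partial contraction $\Theta_j(\omega)[\zeta_1,\dots,\zeta_k]$ has bounded moments. Each $r_i$ contributes a factor $\|r_i\|$, whose moments are of order $\sqrt d$. Hölder's inequality gives
$$\|\tilde p(\xi,\zeta)\|_2\le Cd^{-k/2}.$$

Let $\tilde p(0,\zeta)$ be the sum of the terms in which no $r_i$ equals $\xi$, with the label $\omega$ unchanged. In each remaining term, contract one copy of $\xi$ first. For a fixed label, $\|\Theta_j[\xi]\|^2$ is a nonnegative Gaussian quadratic form of trace at most one. Taking the maximum over $e^s$ labels gives $\mathbb E\|\Theta_j(\omega)[\xi]\|^4\le Cs^2$. One factor $\sqrt d$ is thus replaced by $\sqrt s$, and
$$\|\tilde p(\xi,\zeta)-\tilde p(0,\zeta)\|_2\le Cd^{-k/2}\sqrt{s/d}.$$
Hence (6) equals $\mathbb E\langle f_S(e),\tilde p(0,\zeta)\rangle+o(d^{-k/2})$.

*Step 3: evaluation.* Expand $f_S(\beta\xi-(1-\beta)\zeta)$ by multilinearity. Consider a term in which some block $b$ is taken from $\xi$. Apply Lemma 3 with $\mathcal G=\sigma(\xi_{-b},\zeta,\omega)$, for which $I(\xi_b;\mathcal G)\le s$. Since $\tilde p(0,\zeta)$ is $\mathcal G$-measurable, this term contributes $o(d^{-k/2})$.

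The remaining term is $(\beta-1)^kf_S(\zeta)$. By oddness it is orthogonal to $p_\omega(\zeta_B)$ unless $B=S$. Its contribution is therefore $(1-\beta)^k\,\mathbb E\langle f_S(\zeta),p_\omega(\zeta_S)\rangle$.

Apply Wick's formula conditionally on $\omega$. As $T_S$ is traceless, only the degrees $j=k+2i$ contribute. Each of the $i$ traces of $\Theta_j$ increases its norm by at most $\sqrt d$, so this degree contributes $O(d^{-k/2-i/2})$. Keeping $i=0$, and using $(1-\beta)\tau^2=\beta$, we obtain
$$\mathbb E\langle u_S,p_\omega(\xi)\rangle=\beta^kk!\,d^{-k/2}\,\mathbb E\langle T_S,\Theta_k(\omega)\rangle+o(d^{-k/2}).$$

*Step 4: summation.* Put $u=\sum_Su_S$. Then $\|u-\bar f(e)\|_2=o(1)$, and
$$\|\bar f(e)-\bar f(\xi)\|_2^2=(1-\beta^k)\|\bar f(\xi)\|_2^2 .$$
By (5), both assertions of the lemma hold up to a normalized error $C(M^{-1/2}+\tau^{-1})+o(1)$, where now $C$ does not depend on $M$ or $\tau$. Let $M$ and $\tau$ tend to infinity slowly enough. ∎

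### B.4 Return to the sphere

Write $x=\sqrt d\,\xi/\|\xi\|$, and split $\psi_F$ into degrees at most $J$ and degrees above $J$. For any $u$ with $\|u\|_2=O(1)$, the tail estimate in the proof of Lemma 2 gives
$$\|\mathbb E[u(x)\psi_F^{>J}(x)]\|^2\le\|u\|_2^2\,\big(\mathbb E\,H_F^{>J}(x,x')^2\big)^{1/2}\le Cd^{-\delta J/3}.$$
Fix $J$ so that this is $o(d^{-k})$.

Let the label $\omega$ record two objects. The first is a measure $F^\omega$ from the list in Definition 1 that approximates $F_x$. The second is a rounding $r$ of $\sqrt d/\|\xi\|$ to precision $\epsilon_d$, with $r=1$ if this ratio lies outside $[1/2,2]$. The logarithm of the number of labels is at most $s(F)+O(\log^2d)=o(d_k)$. Moreover,
$$\Big\|\psi_F^{\le J}(x)-\int\psi^{\le J}(rg\xi)\,F^\omega(\mathrm dg)\Big\|_2=O(\epsilon_d).$$

Pair the integral with an $\mathcal H$-valued unit vector $\theta=(\theta^{(j)})_{j\le J}$, whose components we may take symmetric. The result is a piecewise polynomial as in Lemma 5, up to a constant factor, with
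$$\Theta_j(\omega)=r^j\sqrt{a_j}\int(g^\top)^{\otimes j}\theta^{(j)}\,F^\omega(\mathrm dg).$$
Since $T_k$ is invariant, $\langle T_k,\Theta_k(\omega)\rangle=r^k\sqrt{a_k}\langle T_k,\theta^{(k)}\rangle$. Also $\mathbb Er^k\to1$. Lemma 5 and a supremum over $\theta$ give
$$\|\mathbb E[u\,\psi_F(x)]-k!\sqrt{a_k}\,d^{-k/2}T_k\|=o(d^{-k/2}).$$
Finally, set $u_k(x)=\mathbb E[u\mid x]$. This leaves the last display unchanged. Since $\|f_k(\xi)-f_k(x)\|_2=o(1)$, we also have $\|u_k-f_k\|_2=o(1)$. ∎

## Appendix C. Proof of Theorem 1

We use leave-one-out identities with $n_+=n+1$ samples. Let $\Psi$ have rows $\psi(c(x_i))$. Put $H=\Psi\Psi^\top$ and $A=(H+\lambda_dI)^{-1}$. The residual at $x_i$ of the estimator trained without sample $i$ is $(Ay)_i/A_{ii}$. Therefore
$$R+\sigma_\varepsilon^2=\frac1{n_+}\,\mathbb E\sum_i\frac{(Ay)_i^2}{A_{ii}^2}. \tag{7}$$
We always have $1/A_{ii}\le h(1)+\lambda_d$. On the event $\mathcal E$ of Lemma 2, we also have $\|A\|_{\rm op}\le C$.

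### C.1 The diagonal of the resolvent

**Lemma 6.** $\max_i|A_{ii}-1/\kappa|\to0$ in probability.

*Proof.* We show that the diagonal entries are asymptotically equal, and then compute their average.

*Concentration.* Define $v(x)=\psi(x)^\top(I-\Psi^\top A\Psi)\psi(x)$, and define $v_{-i}$ in the same way without sample $i$. Bars will denote averages over the uniform measure. The Schur complement formula gives $1/A_{ii}=\lambda_d+v_{-i}(c(x_i))$.

The operator defining $v_{-i}$ lies between $0$ and $I$, and
$$\|\psi(x)-\psi(x')\|^2=2h(1)-2h\big(1-\|x-x'\|^2/(2d)\big).$$
Thus $v_{-i}$ has a fixed modulus of continuity in $\|x-x'\|/\sqrt d$. By Lévy's inequality, for each $\eta>0$ and large $d$, it is within $\eta$ of $\bar v_{-i}$ outside a set of measure $e^{-c(\eta)d}$. The function $v_{-i}$ is independent of $x_i$. A union bound over $i$ and over a net of $G$ yields
$$\max_i|v_{-i}(c(x_i))-\bar v_{-i}|\to0\quad\text{in probability}.$$

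*Equality of the averages.* Block inversion gives $v_{-i}-v=\phi_i^2/A_{ii}$, where $\phi_i=\langle\vartheta_i,\psi\rangle$ and $\vartheta_i=\Psi^\top Ae_i$. Here $e_i$ is the $i$-th basis vector, and $\|\vartheta_i\|^2\le A_{ii}\le C$ on $\mathcal E$.

Let $\psi_+$ be $\psi$ without its constant component. Its second moment operator under the uniform measure has norm $o(1)$. On $\mathcal E$, the empirical mean of the vectors $\psi_+(c(x_l))$ also has norm $o(1)$. So the constant component of $\phi_i$ is within $o(1)$ of its empirical mean, and within $o(1)$ of $\phi_i$ in $L^2$. That empirical mean equals $\mathbf 1^\top HAe_i/n_+$, which is at most $n_+^{-1/2}$ in absolute value.

Hence $\max_i|\bar v_{-i}-\bar v|=o(1)$ on $\mathcal E$. It follows that $\max_i|A_{ii}-\operatorname{tr}A/n_+|\to0$ in probability.

*The trace.* For a centered 1-Lipschitz function $\phi$ on the sphere, concentration and a net of $G$ give $\mathbb E\phi(c(x))\le C\sqrt{1+s(G)}$. By Kantorovich duality, we can couple the points $c(x_i)$ with i.i.d. uniform points $x_i'$ such that $\mathbb E\|c(x_i)-x_i'\|=o(\sqrt d)$.

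Then $\mathbb E\|\Psi-\Psi'\|_F^2=o(n)$, so $H-H'$ has nuclear norm $o_{\mathbb P}(n)$. Both resolvents are bounded with overwhelming probability. Thus $\operatorname{tr}A-\operatorname{tr}A'=o_{\mathbb P}(n)$.

Expand $H'=\sum_jb_jQ_j$ in Gegenbauer matrices with unit diagonal. Here $b_j\ge0$, $b_j\to a_j$ and $\sum_jb_j=h(1)$. The degrees below $k$ have total rank $o(n)$. The off-diagonal part of the degrees above $k$ has expected squared Frobenius norm $O(n^2d^{-k-1})=o(n)$. When $\gamma=0$, this last bound is $o(n)$ for degree $k$ as well.

When $\gamma>0$, we use the following result of [Mis22]. If $n/\dim V_{d,k}\to\gamma$, the empirical spectral distribution of $Q_k$ converges to the Marchenko–Pastur law with ratio $\gamma$ and mean one.

In both cases, $\operatorname{tr}A'/n_+$ converges to the positive solution $t$ of
$$\frac1t=\lambda+\sum_{j>k}a_j+\frac{a_k}{1+\gamma a_kt}.$$
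By (2), $t=1/\kappa$. ∎

### C.2 The quadratic form

Take first a constant $\lambda_d=\lambda>0$. Then $A$ is bounded, and (7) gives $R=O(1)$. Let $\hat\theta$ and $\hat\theta_+$ be trained on $n$ and $n_+$ samples. Both have mean squared norm $O(n)$. Define
$$q_j=\frac1{n_+}\mathbb E\sum_if_j(x_i)(Ay)_i=\frac1{n_+}\mathbb E\langle\theta_j,\hat\theta_+\rangle,$$
where the equality follows from (4). For $j<k$, we get $q_j=O(\sqrt{d^j/n})=o(1)$.

Let $j\ge k$. By exchangeability, the leave-one-out identity and Lemma 6,
$$q_j=\mathbb E\big[A_{n_+n_+}f_j(x_{n_+})\big(y_{n_+}-\hat f(x_{n_+})\big)\big]=\kappa^{-1}\big(E_j-\mathbb E\langle f_j,\hat f\rangle\big)+o(1).$$
In the last step we used Cauchy–Schwarz, the bound $R=O(1)$, and the uniform integrability of $\mathbb E_ff_j(x)^2$.

On the other hand, Proposition 1 and $n=O(d^j)$ give
$$\mathbb E\langle f_j,\hat f\rangle=\mathbb E\langle u_j,\hat f\rangle+o(1)=\mu_j\mathbb E\langle\theta_j,\hat\theta\rangle+o(1).$$
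The rank-one update formula reads $\hat\theta_+-\hat\theta=\vartheta_{n_+}(Ay)_{n_+}/A_{n_+n_+}$. Its mean squared norm is $O(1)$, while $\mu_j^2\,\mathbb E\|\theta_j\|^2=O(d^{-j})$. Hence $\mathbb E\langle f_j,\hat f\rangle=n_+\mu_jq_j+o(1)$.

Combining the two relations yields $q_j=E_j/(\kappa+n_+\mu_j)+o(1)$. Now $n_+\mu_k\to\gamma a_k$, and $n_+\mu_j\to0$ for $j>k$. The noise contributes $\sigma_\varepsilon^2\,\mathbb EA_{11}$ to $\mathbb E[y^\top Ay]/n_+$. Therefore, for each fixed $\lambda>0$,
$$\Phi_d(\lambda):=\frac1{n_+}\mathbb E\big[\mathbf 1_{\mathcal E}\,y^\top(H+\lambda I)^{-1}y\big]=\frac{E_k}{\kappa+\gamma a_k}+\frac{E_{>k}+\sigma_\varepsilon^2}\kappa+o(1). \tag{8}$$

### C.3 Conclusion

Pass to a subsequence along which the $E_j$ converge. By Lemma 2, the second derivatives $\Phi_d''$ are uniformly bounded on $[0,\infty)$. Hence (8) can be differentiated, with locally uniform convergence on $[0,\infty)$.

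Return to a general sequence $\lambda_d$. Since $\lambda_d\ge d^{-C}$, the complement of $\mathcal E$ contributes $o(1)$ to (7). On $\mathcal E$, the average in (7) is at most $C\|y\|^2/n_+$. The conditional mean of this bound given the covariates is uniformly integrable. Lemma 6 therefore gives
$$R+\sigma_\varepsilon^2=\frac{\kappa^2}{n_+}\mathbb E\big[\mathbf 1_{\mathcal E}\|Ay\|^2\big]+o(1)=-\kappa^2\Phi_d'(\lambda_d)+o(1).$$
From (2),
$$\frac{\mathrm d\kappa}{\mathrm d\lambda}=\Big(1-\frac{\gamma a_k^2}{(\kappa+\gamma a_k)^2}\Big)^{-1}.$$
Substituting the derivative of (8) gives (3). The identity is itself a canonicalization, with $s(F)=0$, so the last assertion follows. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 2(a).** Let $u=\sum_{j\ge k}u_j$, where the sum runs up to the degree of $f$. By Proposition 1,
$$\mathbb E\Big\|u-\sum_{j\ge k}f_j\Big\|_{L^2}^2=o(1),\qquad\mathbb E\|\mathbb E_x[u\psi_F]\|^2=O(d^{-k}). \tag{9}$$
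Lemma 2 then gives $\mathbb E[\mathbf 1_{\mathcal E}|\langle u,\hat f\rangle|]\le C\sqrt{nK/d^k}=o(1)$, uniformly in $\lambda$. Hence
$$E_{>k-1}-o(1)\le\mathbb E[\mathbf 1_{\mathcal E}\langle u,f-\hat f\rangle]\le\big(E_{>k-1}+o(1)\big)^{1/2}R^{1/2}.\qquad∎$$

**Lemma 7.** Let Assumption 1(a),(c) hold, with $n\to\infty$, $nK\le d^C$ and $\lambda\ge1$. Suppose that $H_F(x,x)-a_0=o(\lambda/K)$ with overwhelming probability. Let $\theta$ be a function of $f$ such that $\lambda\,\mathbb E\|\theta\|^2=o(nK)$ and $\Delta:=\mathbb E\|f-\langle\theta,\psi_F\rangle\|_{L^2}^2=O(1)$. Then $R(F,\lambda)\le\Delta+o(1)$.

*Proof.* Put $\Lambda=\lambda/K$ and $A=(H+\Lambda I)^{-1}$ on $n_+$ samples, so that (7) holds. We have
$$1/A_{ii}=\min\{b^\top(H+\Lambda I)b:\ b_i=1\}.$$
Take all other entries of $b$ equal to $-1/n$. This cancels the constant part of the kernel. With overwhelming probability, we get $1/A_{ii}\le(1+o(1))\Lambda$ for all $i$. The exceptional event contributes $o(1)$ to (7).

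The vector of training residuals is $\Lambda Ay$. Comparing the training objective with its value at $\theta$ gives
$$\mathbb E\|\Lambda Ay\|^2/n_+\le\Delta+\sigma_\varepsilon^2+\Lambda\,\mathbb E\|\theta\|^2/n_+ .$$
Substituting in (7) proves the claim. ∎

**Proof of Theorem 2(b).** Let $X$ be the $|G|\times d$ matrix with rows $g\xi$, for a standard Gaussian $\xi$. By (1),
$$\|\mathbb EX^\top X\|_{\rm op}=|G|\le Cd,\qquad\|\mathbb EXX^\top\|_{\rm op}\le\sum_g|\operatorname{tr}g|\le Cd .$$
The tail bound for matrix Gaussian series [Tro12] gives $\mathbb P(\|X\|_{\rm op}>t)\le(|G|+d)e^{-t^2/(Cd)}$. Thus the matrix $(\langle gx,g'x\rangle/d)_{g,g'}$ has norm at most $\log^2d$ with overwhelming probability.

This matrix is positive semidefinite with unit diagonal, so its positive Hadamard powers obey the same bound. The weights of $F_x$ have squared norm $1/K$. Therefore $H_F(x,x)-a_0\le h(1)\log^2d/K$. Since $K\le Cd$, the hypotheses imply $n\to\infty$. Apply Lemma 7 with $\theta=\sum_{j\le\ell}\theta_j$. ∎

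**Proof of Corollary 1.** The upper bound is Theorem 2(b). For the lower bound, pass to a subsequence on which $K=o(d)$ or $K\ge cd$.

In the first case, apply Theorem 2(a) with $k=\ell+1$. In the second case, $n=o(d^\ell)$, so $n=o(D_j)$ for every $j>\ell$. The degree-$j$ component of $\hat f$ lies in a space of dimension at most $n$ that is independent of $f$. By isotropy, the error in degree $j$ is at least $(1-n/D_j)E_j$. ∎

**Proof of Theorem 3.** Let $\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $(\mathrm{He}_j)$. The kernel of the random features is $H_F$ with $a_j=\sigma_j^2$. Hence the function $u$ in (9) satisfies $\mathbb E\langle u,\varphi_i\rangle^2=O(d^{-k})$.

We claim that, with probability tending to one,
$$\Big\|\sum_ib_i\varphi_i\Big\|_{L^2}^2\ge\frac cK\|b\|^2\quad\text{for all }b. \tag{10}$$
Choose a large even $m$ with $\sigma_m\ne0$. Define $\chi_i$ like $\varphi_i$, with $\mathrm{He}_m$ in place of $\sigma$, and put
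$$\nu=\mathbb E\iint(\langle gx,g'x\rangle/d)^mF_x(\mathrm dg)F_x(\mathrm dg')\ge1/K .$$
Then $\mathbb E\langle\chi_i,\chi_i\rangle=\nu$ and $\mathbb E\langle\chi_i,\varphi_i\rangle=\sigma_m\nu$.

For $i\ne l$, integrate over $w_i$ and $w_l$ first. The tail estimate in the proof of Lemma 2 gives
$$\mathbb E\langle\chi_i,\varphi_l\rangle^2+\mathbb E\langle\chi_i,\chi_l\rangle^2\le Cd^{-\delta m/3}.$$
For large $m$, the off-diagonal parts of both matrices thus have Frobenius norm $o_{\mathbb P}(1/K)$.

Now consider a diagonal entry as a function of $w_i$. Its gradient is a sum of two terms of the form $\mathbb E_{x,\,g\sim F_x}[Z\,gx]$, where $Z$ has bounded moments of every order over $(w_i,x,g)$. For a unit vector $r$,
$$\mathbb E_{x,g}\langle r,gx\rangle^2\le\mathbb E_x\sup_g\langle r,gx\rangle^2\le C(1+s(G)).$$
By Cauchy–Schwarz, the gradient has $L^p$ norm at most $C_p\sqrt{1+s(G)}$. The Gaussian $L^p$ Poincaré inequality bounds the fluctuation of the entry in $L^p$ by
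$$C_p\sqrt{(1+s(G))/d}\le C_pd^{-\delta/2}/K .$$
Taking $p$ large, all diagonal entries are within $o_{\mathbb P}(\nu)$ of their means. It follows that
$$\Big|\Big\langle\sum_ib_i\chi_i,\sum_ib_i\varphi_i\Big\rangle\Big|\ge c\nu\|b\|^2,\qquad\Big\|\sum_ib_i\chi_i\Big\|_{L^2}^2\le2\nu\|b\|^2 .$$
These two bounds imply (10).

Let $\Pi$ be the projection onto the span of the $\varphi_i$. On the event (10), $\|\Pi u\|_{L^2}^2\le CK\sum_i\langle u,\varphi_i\rangle^2$, and the right side has mean $O(NK/d^k)=o(1)$. Pair $f-\Pi f$ with $u$ as in the proof of Theorem 2(a). ∎

## Appendix E. Proofs for Section 5

**Proof of Theorem 4.** Choose $\rho$ with $nK\ll\rho^2\ll d^k$, and let $\mathcal C_F=\{\langle\theta,\psi_F\rangle:\|\theta\|\le\rho\}$. Lemma 2 holds for all frames at once. Hence, with probability tending to one, every estimator under consideration lies in its set $\mathcal C_F$.

Fix $F$. We have $\|f\|_{L^2}\to1$ in probability. By (9), $\|u-f\|_{L^2}$ and $\sup_{p\in\mathcal C_F}|\langle u,p\rangle|$ tend to zero in probability. So the median of $\operatorname{dist}(f,\mathcal C_F)$ is at least $1-o(1)$. This holds along every sequence of frames from $\mathcal F$, and hence uniformly over $\mathcal F$.

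The distance is a 1-Lipschitz function of $f$. For fixed $\eta>0$ and large $d$, Gaussian concentration gives
$$\mathbb P\big(\operatorname{dist}(f,\mathcal C_F)\le1-\eta\big)\le e^{-c\eta^2D_k}.$$
A union bound over $\mathcal F$ finishes the proof. ∎

**Proof of Proposition 2.** For $K=1$ and $\lambda\to\infty$, the diagonal condition of Lemma 7 holds automatically. A linear function $\langle b,c(x)\rangle$ corresponds to $\|\theta\|^2=d\|b\|^2/a_1$. It therefore suffices to find such a function, with $b$ bounded in mean square, that has nonvanishing correlation with $f$.

(a) By hypercontractivity, unit vectors of $V_{d,k}(G)$ have $L^1$ norm at least some $c_0>0$. Take a $(c_0/2)$-net of these vectors, of size $e^{O(D_k)}$. For $f^0$ in the net, let $c(x)$ be the shift that puts the largest entry first if $f^0(x)>0$, and the smallest entry first otherwise. Then
$$c(x)_1/\sqrt{2\log d}-\operatorname{sign}f^0(x)\to0\quad\text{in }L^2 .$$
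For the net point closest to $f/\|f\|_{L^2}$, we have $\langle f,\operatorname{sign}f^0\rangle\ge c_0\|f\|_{L^2}/2$. Apply Lemma 7 conditionally on $f$.

(b) We have $\mathbb E\langle\nabla f,\nabla f'\rangle^2=16\,\mathbb E(\sum_i\beta_i\beta_i'x_i^2)^2\asymp1/d$. Let $p=\sum_i\beta_i|x_i|$. By exchangeability and $\sum_i\beta_i=0$,
$$\langle f,p\rangle=\tfrac12\|\beta\|^2\,\mathbb E\big[(x_1^2-x_2^2)(|x_1|-|x_2|)\big]\asymp\|\beta\|^2 .$$
In the same way, $\|p\|_{L^2}^2\asymp\|f\|_{L^2}^2\asymp\|\beta\|^2$. Apply Lemma 7 to a suitable multiple of $p$. ∎
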